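# Beyond the Aggregation–Heterogeneity Trade-off: Faster Federated Learning from Neighbor Rankings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that each of $K$ devices holds $n$ observations and can rank the other devices by the proximity of their parameters to its own. Zhao, Wang and Lin (2023) showed that pooling the nearest devices gives squared error of order $\nu^{2\beta/(2\beta+1)}$, where $\nu=\sigma^2/(nK)$, $\sigma^2$ is the total noise variance, and $\beta$ is the federated smoothness. This exponent vanishes under strong heterogeneity. We show that the same assumptions allow a much faster rate for all but a small fraction of the devices. In any fixed dimension our estimator, FedRank, has average error $\nu^{1/2}$ up to a logarithm for every $\beta\ge0$, while each single device keeps the earlier rate up to a logarithm. For Gaussian means in dimension $d\gtrsim\log K$, with rankings correct up to a tolerance $\gamma$, we prove that the minimax average error is
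$$\min\big\{\sigma^2/n,\ \ \nu^{2\beta/(2\beta+1)},\ \ d^{1/4}\nu^{1/2}+d\nu+d^{1/2}\gamma\big\}$$
up to logarithmic factors. No weighted M-estimator achieves this improvement, even with oracle weights. In fixed dimension $d\ge2$, with exact rankings and parameters that do not lie near a hyperplane, the Gaussian minimax rate is $\nu^{2/3}\wedge(\sigma^2/n)$ for all $\beta\le1$.

**Keywords:** federated learning, neighbor rankings, metric entropy, minimax rates

## 1. Introduction

In federated learning, many devices fit related models while holding separate data sets (McMahan et al., 2017). A natural way for device $k$ to profit from the others is to compute the weighted M-estimator
$$\widehat\theta_k^{(W)}=\arg\min_\theta\sum_{j=1}^K w_{kj}\widehat L_j(\theta),\qquad w_{kj}\ge0,\quad\sum_jw_{kj}=1,$$
where $\widehat L_j$ is the empirical risk of device $j$. Spreading the weights lowers the variance and raises the bias. Zhao et al. (2023) quantified this *aggregation–heterogeneity trade-off*. In their model every device knows which device has the $j$th closest parameter, and that parameter lies within distance $(j/K)^\beta$. Their estimator FedKNN puts equal weights on a suitable number of nearest devices. Its error is of order
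$$\rho_\beta=\nu^{2\beta/(2\beta+1)}\wedge K\nu,\tag{1}$$
where $K\nu$ is the error of local training. They also gave a matching lower bound for the error of a prescribed device.

The guarantee (1) is weak when heterogeneity is strong. Parameters spread over a ten-dimensional cube have $\beta=1/10$, and the first term is $\nu^{1/6}$. However, the unfavorable parameters in the lower bound are tailored to the prescribed device. The bound therefore leaves a basic question open: *can many devices be that hard to serve at the same time?*

We show that they cannot when $\beta<1/2$ and the dimension is moderate. FedKNN reads only the top of each ranking, although the whole ranking is informative. The distance from a given device is a monotone function of rank, and monotone functions form a small class. Moreover, every parameter can be recovered from its distances to a few well-chosen devices. Hence few essentially different configurations agree with a given system of rankings. Our contributions are as follows.

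- In Section 3 we bound the metric entropy of the configurations that agree with given rankings. We deduce that a rank-constrained M-estimator has average error of order $d\sqrt\nu$, up to a logarithm. This holds for strongly convex smooth losses, with only two moments of the noise.
- In Section 4.1 we construct FedRank. It has this average error and also attains (1), up to a logarithm, on every device.
- In Section 4.2 we determine the Gaussian minimax rate for $d\gtrsim\log K$, up to logarithms, jointly in $n$, $K$, $d$ and the ranking tolerance. This addresses the question of inaccurate rankings raised by Zhao et al. (2023, Section 6). We also give one configuration on which every weighted M-estimator has error of order at least (1) on every device.
- In Section 5 we obtain the rate $\nu^{2/3}$, sharp up to constants, for configurations of positive width in fixed dimension.

### 1.1. Related Work

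**Theory of heterogeneous federated learning.** The closest work is Zhao et al. (2023), whose model we adopt. We know of no faster guarantee in that model. Chen et al. (2021) and Duan and Wang (2023) study devices that lie near a common center or share a cluster or low-rank structure, and Wang et al. (2022) use a similarity graph. Blanchard et al. (2024) and Fermanian et al. (2026) learn aggregation weights from data. Chakraborty and Maity (2026) study the cost of not knowing the biases of the sources. These works do not use rankings as a joint constraint on the parameters.

**Learning from ordinal information.** Ordinal embedding asks when distance comparisons determine a point set up to similarity. Positive answers are known for points that fill a domain (Kleindessner and von Luxburg, 2014; Arias-Castro, 2017; Ellenberg and Jain, 2019). Our configurations are arbitrary and need not be determined by their rankings, so we bound their entropy instead. Xu et al. (2020) avoid the curse of dimensionality in regression by ranking the scalar responses, which leads to isotonic regression (Zhang, 2002). In our problem the unknowns are vectors and only their distances are ranked.

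Several of our tools are classical. Recovering points from distances to landmarks follows de Silva and Tenenbaum (2004); see Ghosh et al. (2019) for an ordinal version. Choosing landmarks by maximizing a determinant comes from optimal design and barycentric spanners (Kiefer and Wolfowitz, 1960; Awerbuch and Kleinberg, 2008). FedRank uses the metric median of Nemirovsky and Yudin (1983) and Hsu and Sabato (2016), and protects individual devices in the spirit of limited translation (Efron and Morris, 1972).

## 2. Preliminaries

### 2.1. Notation

Let $[K]=\{1,\dots,K\}$, with $K\ge2$. A *configuration* is a matrix $\Theta=(\theta_1,\dots,\theta_K)\in\mathbb R^{d\times K}$, and $t+\Theta$ is its translate by $t\in\mathbb R^d$. For a probability vector $Q$ on $[K]$, put $\|\Theta\|_Q^2=\sum_kQ_k\|\theta_k\|^2$. For uniform $Q$ we write $\|\cdot\|_K$ and $\langle\cdot,\cdot\rangle_K$. Thus $\mathbb E\|\widehat\Theta-\Theta^*\|_K^2$ is the average error of the devices. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and subscripts indicate any further dependence.

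### 2.2. Problem Setup

Device $k$ holds i.i.d. observations $Z_i^{(k)}\sim P_k$, independent across devices. Its target is $\theta_k^*=\arg\min_\theta\mathbb E\,\ell(\theta,Z^{(k)})$, and $\widehat L_k$ is the average of $\ell$ over its observations. We use the assumptions of Zhao et al. (2023), the second only at the true parameter.

**Assumption 1 (Loss function)** *For each $z$, the function $\ell(\cdot,z)$ is $\mu$-strongly convex on $\mathbb R^d$ and has an $\eta$-Lipschitz gradient.*

**Assumption 2 (Gradient noise)** *For each $k$, the mean-zero vector $\nabla\ell(\theta_k^*,Z^{(k)})$ satisfies $\mathbb E\|\nabla\ell(\theta_k^*,Z^{(k)})\|^2\le\sigma^2$.*

**Assumption 3 (Local sample size)** *Each device has $n\ge1$ observations.*

Put $\kappa=\eta/\mu$ and $\nu=\sigma^2/(\mu^2nK)$. We assume throughout that $0<\nu\le1$. A *neighboring structure* is a map $\pi$ such that each $\pi(k,\cdot)$ is a permutation of $[K]$ with $\pi(k,1)=k$.

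**Definition 1** *For $\beta\in[0,\infty)$ and $\gamma\in[0,1]$, let $\mathcal P_\gamma(\beta,\pi)$ be the set of configurations such that, for all $k$ and all $i\le j$,*
$$\|\theta_k-\theta_{\pi(k,j)}\|\le(j/K)^\beta,\tag{2}$$
$$\|\theta_k-\theta_{\pi(k,i)}\|^2\le\|\theta_k-\theta_{\pi(k,j)}\|^2+\gamma.\tag{3}$$

For $\gamma=0$, device $\pi(k,j)$ is the $j$th closest to device $k$, with ties broken arbitrarily. This is Definition 1 of Zhao et al. (2023), under which their bound for FedKNN is stated. For $\gamma=1$, condition (3) is vacuous, and we obtain the larger set displayed in their Section 4.3. When $\beta=0$, condition (2) says only that the diameter is at most one.

A constant $C$ on the right of (2) is removed by rescaling the parameters, which replaces $\sigma$ by $\sigma/C$. As for FedKNN, $\pi$ and the constants of the model are known.

The *Gaussian model* is the special case
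$$Z_i^{(k)}\sim\mathcal N\big(\theta_k^*,(\sigma^2/d)I_d\big),\qquad\ell(\theta,z)=\tfrac12\|\theta-z\|^2.\tag{4}$$
Here $\mu=\eta=1$, and $\sigma^2$ is the total variance, as in Assumption 2.

## 3. Rank-Constrained M-Estimators

We first measure how much freedom the rankings leave. Define the *width* of a configuration by
$$\operatorname{wid}(\Theta)=\min_{\|u\|=1}\max_j|\langle\theta_j-\theta_1,u\rangle|.$$
For $\omega\in[0,1]$, let
$$\mathcal F_\omega=\{\Theta\in\mathcal P_\gamma(0,\pi):\theta_1=0,\ \operatorname{wid}(\Theta)\ge\omega\}.$$
The choice $\omega=0$ imposes no restriction on the width. Positive values are needed only in Section 5.

**Theorem 1 (Entropy of a neighboring structure)** *Let $\varepsilon>0$ satisfy $\varepsilon^2\ge\sqrt d\,\gamma$. For every $\pi$ and $Q$, the set $\mathcal F_\omega$ can be covered by at most $e^{H_\omega(\varepsilon)}$ balls of $\|\cdot\|_Q$-radius $6\varepsilon$, where*
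$$H_\omega(\varepsilon)=c_0\left\{d\log K+d^2\log\Big(2+\frac d\varepsilon\Big)+\frac{d^{3/2}}{\varepsilon(\varepsilon\vee\omega)}\right\}$$
*and $c_0\ge1$ is an absolute constant.*

Local averaging treats about $\varepsilon^{-1/\beta}$ neighborhoods as unrelated unknowns. Theorem 1 replaces the exponent $1/\beta$ by $2$, however small $\beta$ is.

Fix a maximal subset $\mathcal G\subset\mathcal F_\omega$ whose elements are more than $12\varepsilon$ apart in $\|\cdot\|_K$. This set is finite and does not depend on the data. The *rank-constrained M-estimator* is
$$\widetilde\Theta\in\arg\min\Big\{\sum_{k=1}^K\widehat L_k(\theta_k):\ \Theta=t+F,\ t\in\mathbb R^d,\ F\in\mathcal G\Big\}.\tag{5}$$
Unless stated otherwise, we take
$$\omega=0,\qquad\varepsilon^2=d^{1/4}\nu^{1/2}+d^{1/2}\gamma.\tag{6}$$

**Theorem 2** *Under Assumptions 1–3, for every $\pi$ and every $\Theta^*\in\mathcal P_\gamma(0,\pi)$,*
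$$\mathbb E\|\widetilde\Theta-\Theta^*\|_K^2\lesssim\kappa\left\{d\sqrt\nu\,\log\frac{dK}{\nu}+\sqrt d\,\gamma\right\}.\tag{7}$$

Neither the estimator nor the bound involves $\beta$. Two moments suffice because Theorem 1 holds for every $Q$, including one that weights each device by the size of its noise. Gaussian noise permits a sharper bound.

**Proposition 1** *In the Gaussian model, let $\varepsilon>0$ satisfy $\varepsilon^2\ge\sqrt d\,\gamma$, and let $\Theta^*\in\mathcal P_\gamma(0,\pi)$ have width at least $\omega$. The estimator (5) with these values of $\varepsilon$ and $\omega$ satisfies*
$$\mathbb E\|\widetilde\Theta-\Theta^*\|_K^2\lesssim\varepsilon^2+\nu H_\omega(\varepsilon)/d.$$

## 4. Optimal Use of the Rankings

A small average error does not by itself protect a particular device. Section 4.1 adds this protection, and Section 4.2 shows that the resulting method is nearly minimax optimal.

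### 4.1. FedRank: Keeping the Guarantee for Each Device

Fix $m\in[K]$ and an odd integer $b\le mn$. Put
$$r=\kappa(m/K)^\beta\mathbf 1\{m>1\},\qquad v^2=\frac{\sigma^2}{\mu^2\lfloor mn/b\rfloor}.$$
For each device $k$, *FedRank* proceeds in three steps.

1. From the observations of devices $\pi(k,1),\dots,\pi(k,m)$, form $b$ fixed disjoint blocks of size $\lfloor mn/b\rfloor$. Minimize the empirical risk on each block.
2. Among these $b$ estimates, let $\bar\theta_k$ be the center of a smallest ball that is centered at one of them and contains a majority of them.
3. Output the projection $\widehat\theta_k$ of $\widetilde\theta_k$ onto the ball with center $\bar\theta_k$ and radius $3r+12v$.

For $b=1$, the center $\bar\theta_k$ is FedKNN itself. Let $m_*=1\vee\lfloor K\nu^{1/(2\beta+1)}\rfloor$. The following is our main upper bound.

**Theorem 3 (FedRank)** *Suppose that Assumptions 1–3 hold and $\Theta^*\in\mathcal P_\gamma(\beta,\pi)$. Let $b$ be the smallest odd integer with $b\ge3\vee\log_2K$, and suppose that $mn\ge b$. Then*
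$$\frac1K\sum_{k=1}^K\mathbb E\|\widehat\theta_k-\theta_k^*\|^2\lesssim\kappa\left\{d\sqrt\nu\,\log\frac{dK}{\nu}+\sqrt d\,\gamma\right\},\tag{8}$$
*and for every $k\in[K]$,*
$$\mathbb E\|\widehat\theta_k-\theta_k^*\|^2\lesssim\kappa^2\Big(\frac mK\Big)^{2\beta}\mathbf 1\{m>1\}+\frac{\sigma^2\log K}{\mu^2mn}.\tag{9}$$
*For $m=m_*$, the right side of (9) is $O((\kappa^2+\log K)\rho_\beta)$.*

Inequality (9) is the bound of Zhao et al. (2023, Proposition 1) up to a factor $\log K$, and (8) is the improvement. To compare them, let $\gamma=0$ and let $K$ grow with all other quantities fixed. The guarantee for the average error falls from $K^{-2\beta/(2\beta+1)}$ to $K^{-1/2}\log K$, a polynomial gain for every $\beta<1/2$. By Markov's inequality, all but a fraction $1/\log K$ of the devices have individual risk $O(K^{-1/2}\log^2K)$.

This is consistent with the lower bound for a prescribed device, because the exceptional devices depend on $\Theta^*$.

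### 4.2. Minimax Lower Bounds

In the Gaussian model, define
$$\mathcal R(\beta,\gamma)=\max_\pi\ \inf_{\widehat\Theta}\ \sup_{\Theta^*\in\mathcal P_\gamma(\beta,\pi)}\mathbb E\|\widehat\Theta-\Theta^*\|_K^2,$$
where the estimator may depend on $\pi$. Put
$$\psi=\min\Big\{\frac{\sigma^2}n,\ \ \nu^{2\beta/(2\beta+1)},\ \ d^{1/4}\nu^{1/2}+d\nu+d^{1/2}\gamma\Big\}.$$

**Theorem 4 (Minimax rate)** *In the Gaussian model with $d\ge64\vee2\log_2K$, for all $\beta\in[0,\infty)$ and $\gamma\in[0,1]$,*
$$\frac{\psi}{\sqrt{\log K}}\lesssim_\beta\mathcal R(\beta,\gamma)\lesssim\psi\log K.$$
*FedRank with $b=1$ and $m=m_*$ attains the upper bound. It also satisfies $\mathbb E\|\widehat\theta_k-\theta_k^*\|^2\lesssim\rho_\beta$ for every $k$.*

In this setting no device pays even a logarithm relative to (1). The theorem also locates the limits of the improvement. With exact rankings and $\beta<1/2$, the last entry of $\psi$ is of smaller order than the second precisely when
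$$d\ll\nu^{-\{1\wedge(2-4\beta)\}/(2\beta+1)}.$$
A tolerance $\gamma\le d^{-1/4}\sqrt\nu$ does not affect the rate. At $\gamma=1$ we have $\psi=\rho_\beta$, so the gain comes entirely from the order information in (3).

The gain is not an artifact of averaging over devices, and better weights cannot reproduce it.

**Theorem 5 (Suboptimality of weighted M-estimators)** *In the Gaussian model with $d\ge\log_2K$ and $0<\beta<\infty$, there exist $\pi$ and $\Theta^*\in\mathcal P_0(\beta,\pi)$ such that*
$$\mathbb E\|\widehat\theta_k^{(W)}-\theta_k^*\|^2\gtrsim_\beta\rho_\beta$$
*for every $k$ and every nonrandom weight matrix $W$, including those chosen with knowledge of $\Theta^*$.*

For example, take $\sigma^2=n$ and $d=\lceil64\vee2\log_2K\rceil$. On this configuration, the best weights leave every device with error of order at least $K^{-2\beta/(2\beta+1)}$. FedRank has average error at most $K^{-1/2}$ up to logarithms.

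## 5. A Faster Rate in Fixed Dimension

The exponent $1/2$ is caused by nearly flat configurations. Moving a point by $\varepsilon$ away from a hyperplane that contains all the others changes its squared distances by only $\varepsilon^2$. For configurations of positive width, the rate improves to that of univariate isotonic regression.

**Theorem 6** *For each $d\ge2$ there is $\omega_d>0$ with the following property. In the Gaussian model, if $K\ge2d$, $\sigma^2\le n$, $0\le\beta\le1$ and $0<\omega\le\omega_d$, then*
$$\max_\pi\ \inf_{\widehat\Theta}\ \sup_{\substack{\Theta^*\in\mathcal P_0(\beta,\pi)\\ \operatorname{wid}(\Theta^*)\ge\omega}}\mathbb E\|\widehat\Theta-\Theta^*\|_K^2\ \asymp_{d,\omega}\ \Big(\frac{\sigma^2}{nK}\Big)^{2/3}\wedge\frac{\sigma^2}n,$$
*where a supremum over the empty set is zero.*

The exponent exceeds the one in (1) for every $\beta<1$. Throughout $0\le\beta\le1$, the degree of heterogeneity has no effect on the rate.

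## 6. Discussion and Future Work

The aggregation–heterogeneity trade-off governs weighted M-estimation and the worst-placed device. For the bulk of the devices, treating the rankings as a joint constraint gives rates whose exponent stays bounded away from zero.

Three questions remain. First, (5) is a centralized search over a very large set, and we make no claim of computational or communication efficiency. Second, the two sides of Theorem 4 differ by a factor $(\log K)^{3/2}$, and we do not know the best dependence on $d$ under Assumption 2 alone. Third, we have not determined the exponent in fixed dimension without a width condition. For $d\ge2$ and $\beta\le1/2$, our results place it between $1/2$ and $2/3$. Stronger lower bounds of our type would need large point sets without nearly isosceles triangles, a problem that also arises in ordinal embedding (Ellenberg and Jain, 2019).

## Appendix A. Upper Bounds

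### A.1. Proof of Theorem 1

If $\varepsilon\ge1$, one ball about the origin suffices. Assume that $\varepsilon<1$ and put $\delta=\varepsilon(\varepsilon\vee\omega)/\sqrt d$, so that $\gamma\le\delta\le1$. Fix $\Theta\in\mathcal F_\omega$.

*Step 1: choosing landmarks.* Choose $a_1,\dots,a_{2d}\in[K]$, with repetitions allowed, to maximize the determinant of
$$G=\varepsilon^2I+UU^\top,\qquad U=(\theta_{a_1},\dots,\theta_{a_{2d}}).$$
Since $\sum_i\theta_{a_i}^\top G^{-1}\theta_{a_i}=\operatorname{tr}(G^{-1}UU^\top)\le d$, some landmark $a$ has $\lambda:=\theta_a^\top G^{-1}\theta_a\le1/2$. Let $G_0=G-\theta_a\theta_a^\top\succeq\varepsilon^2I$. The Sherman–Morrison formula gives $\theta_a^\top G_0^{-1}\theta_a=\lambda/(1-\lambda)\le1$.

Replacing this landmark by device $j$ gives determinant $(1+\theta_j^\top G_0^{-1}\theta_j)\det G_0$. Maximality therefore implies
$$\theta_j^\top G^{-1}\theta_j\le\theta_j^\top G_0^{-1}\theta_j\le1\qquad\text{for all }j.$$
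In particular $\theta_j\theta_j^\top\preceq G$ for all $j$, and so $G\succeq(\varepsilon\vee\omega)^2I$.

Put $B=G^{-1}U$ and $g(j)=U^\top\theta_j$. Then $BB^\top\preceq G^{-1}$ and $\theta_j-Bg(j)=\varepsilon^2G^{-1}\theta_j$. Hence
$$\|B\|_{\rm op}\le\frac1{\varepsilon\vee\omega},\qquad\|\theta_j-Bg(j)\|^2\le\varepsilon^2\,\theta_j^\top G^{-1}\theta_j\le\varepsilon^2.\tag{10}$$

*Step 2: using the rankings.* For every probability measure on $\mathbb R$, the nondecreasing functions $\mathbb R\to[0,1]$ have an $L_2$ $\delta$-net of cardinality at most $e^{c/\delta}$, with $c$ absolute (van der Vaart and Wellner, 1996, Theorem 2.7.5). So for each $a\in[K]$ there is a set $\mathcal M_a$ of at most $e^{c/\delta}$ functions $[K]\to[0,1]$ that is a $\delta$-net in $L_2(Q)$ for the $[0,1]$-valued functions that are nondecreasing along $\pi(a,\cdot)$. These sets do not depend on $\Theta$.

Let $f_a(j)=\|\theta_a-\theta_j\|^2\in[0,1]$. By (3), $f_a$ is uniformly within $\gamma$ of its running maximum along $\pi(a,\cdot)$. Thus some $\tilde f_a\in\mathcal M_a$ satisfies $\|f_a-\tilde f_a\|_Q\le\gamma+\delta\le2\delta$. Since $\theta_1=0$, the coordinates of $g$ are
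$$g_i(j)=\tfrac12\big\{\|\theta_{a_i}\|^2+f_1(j)-f_{a_i}(j)\big\}.$$
Define $\tilde g_i$ by substituting $\tilde f_1$ and $\tilde f_{a_i}$, and by rounding $\|\theta_{a_i}\|^2$ down to a multiple of $\delta$. Then $|\tilde g_i|\le1$ and $\|g_i-\tilde g_i\|_Q\le5\delta/2$. By (10),
$$\|B(g-\tilde g)\|_Q\le\frac{5\delta\sqrt{2d}}{2(\varepsilon\vee\omega)}\le4\varepsilon.$$

*Step 3: counting.* Round each entry of $B$ toward zero to a multiple of $\varepsilon/(2d^{3/2})$, and call the result $\tilde B$. The Frobenius norm of $B-\tilde B$ is at most $\varepsilon/\sqrt{2d}$, so $\|(B-\tilde B)\tilde g(j)\|\le\varepsilon$ for all $j$. Altogether, $\|\Theta-\tilde B\tilde g\|_Q\le6\varepsilon$.

As $\Theta$ varies, there are at most:

- $K^{2d}$ choices of landmarks;
- $(1+1/\delta)^{2d}$ choices of rounded squared norms;
- $e^{c(2d+1)/\delta}$ choices of the functions $\tilde f_1,\tilde f_{a_1},\dots,\tilde f_{a_{2d}}$;
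- $(1+4d^{3/2}/\varepsilon^2)^{2d^2}$ choices of $\tilde B$.

The logarithm of the product is at most $H_\omega(\varepsilon)$ for a suitable $c_0$. ∎

### A.2. Proof of Theorem 2

A ball of radius $6\varepsilon$ contains at most one element of $\mathcal G$, so $\log|\mathcal G|\le H_\omega(\varepsilon)$. Let $F^*=-\theta_1^*+\Theta^*\in\mathcal F_\omega$. By maximality of $\mathcal G$, there is a nonrandom $\Theta^\circ$ that is feasible in (5) and satisfies $\|\Theta^\circ-\Theta^*\|_K\le12\varepsilon$.

Put $\xi_k=\nabla\widehat L_k(\theta_k^*)/\mu$. These vectors are independent and centered, with $\mathbb E\|\xi_k\|^2\le K\nu$. Let $\Delta=\widetilde\Theta-\Theta^*$. The objective in (5) is no larger at $\widetilde\Theta$ than at $\Theta^\circ$. Expanding both values about $\Theta^*$, by strong convexity and smoothness respectively, gives
$$\tfrac12\|\Delta\|_K^2\le72\kappa\varepsilon^2+\langle\xi,\Theta^\circ-\Theta^*\rangle_K-\langle\xi,\Delta\rangle_K.\tag{11}$$
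The middle term on the right has mean zero. So far the argument applies to any admissible $\varepsilon$ and $\omega$. We now use (6).

Write $\Delta=t+\widetilde F-F^*$ with $\widetilde F\in\mathcal G$. Elements of $\mathcal F_0$ have norm at most one, so $\|t\|\le\|\Delta\|_K+2$. With $\bar\xi=K^{-1}\sum_k\xi_k$, it follows that
$$-\langle\xi,\Delta\rangle_K\le\tfrac14\|\Delta\|_K^2+\|\bar\xi\|^2+2\|\bar\xi\|+\max_{F\in\mathcal G}\langle-\xi,F\rangle_K+\langle\xi,F^*\rangle_K.$$
Since $\mathbb E\|\bar\xi\|^2\le\nu\le1$, we obtain
$$\tfrac14\mathbb E\|\Delta\|_K^2\le72\kappa\varepsilon^2+3\sqrt\nu+\mathbb E\max_{F\in\mathcal G}\langle-\xi,F\rangle_K.\tag{12}$$

By symmetrization, the last term is at most $2\,\mathbb E\max_FX_F$, where $X_F=K^{-1}\sum_ks_k\langle\xi_k,F_k\rangle$ and the $s_k$ are independent random signs. The process vanishes when $\xi=0$. Otherwise, condition on $\xi$ and put
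$$T^2=K^{-2}\sum_k\|\xi_k\|^2,\qquad Q_k=\frac{\|\xi_k\|^2}{\sum_j\|\xi_j\|^2}.$$
By Hoeffding's inequality, $X_F-X_{F'}$ is sub-Gaussian with variance proxy $T^2\|F-F'\|_Q^2$.

For every $u>0$, the set $\mathcal G$ contains a $u$-net of itself in $\|\cdot\|_Q$ with log-cardinality at most $H_0(\varepsilon\vee(u/12))$. For $u\ge12\varepsilon$, apply Theorem 1 at scale $u/12$ and keep one point of $\mathcal G$ from each ball that meets it. For smaller $u$, use all of $\mathcal G$. Dudley's inequality (Vershynin, 2018, Theorem 8.1.3) now gives
$$\begin{aligned}\mathbb E\big[\max_FX_F\mid\xi\big]&\lesssim T\int_0^2\sqrt{H_0(\varepsilon\vee(u/12))}\,du\\&\lesssim T\Big\{\sqrt{d\log K}+d\sqrt{\log(2d)}+d^{3/4}\log(2+1/\varepsilon)\Big\}.\end{aligned}$$
As $\varepsilon\ge\nu^{1/4}$, the expression in braces is $O(d\log(dK/\nu))$. Finally, $\mathbb ET\le\sqrt\nu$. Substituting into (12) proves (7). ∎

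### A.3. Proof of Proposition 1

We start from (11) with $\kappa=1$. With respect to $\langle\cdot,\cdot\rangle_K$, the vector $\xi$ is now isotropic Gaussian with variance $\nu/d$ in every direction.

For $F\in\mathcal G$, let $\Pi_F$ be the orthogonal projection onto the span of $F-F^*$ and the constant configurations. Its rank is at most $d+1$, and $\Delta$ lies in the range of some $\Pi_F$. Therefore
$$-\langle\xi,\Delta\rangle_K\le\tfrac14\|\Delta\|_K^2+\max_F\|\Pi_F\xi\|_K^2.$$
Each $Y_F=(d/\nu)\|\Pi_F\xi\|_K^2$ is chi-squared with at most $d+1$ degrees of freedom, so $\mathbb Ee^{Y_F/4}\le2^{(d+1)/2}$. By Jensen's inequality,
$$\mathbb E\max_FY_F\le4\log|\mathcal G|+2(d+1)\lesssim H_\omega(\varepsilon).$$
Taking expectations in (11) completes the proof. ∎

### A.4. Proof of Theorem 3

Fix $k$. For block $i$, let $\zeta_i$ be $1/\mu$ times the norm of the block average of the gradients $\nabla\ell(\theta_j^*,Z)$, where $j$ is the device that owns the observation $Z$. The $\zeta_i$ are independent, and $\mathbb E\zeta_i^2\le v^2\le2bK\nu/m$.

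By smoothness and (2), the gradient of the block risk at $\theta_k^*$ has norm at most $\mu(r+\zeta_i)$. By strong convexity, the block estimate is within $r+\zeta_i$ of $\theta_k^*$.

Let $\zeta$ be the median of the $\zeta_i$. A majority of the block estimates lie within $r+\zeta$ of $\theta_k^*$, so the ball selected in step 2 has radius at most $2(r+\zeta)$. Any two majorities intersect, and hence $\|\bar\theta_k-\theta_k^*\|\le3(r+\zeta)$. The distance from $\theta_k^*$ to the ball in step 3 is thus at most $3(\zeta-4v)_+$. Projection onto that ball is nonexpansive, so
$$\|\widehat\theta_k-\theta_k^*\|\le\min\big\{\|\widetilde\theta_k-\theta_k^*\|,\ 6r+24v\big\}+3(\zeta-4v)_+.\tag{13}$$
This holds for every odd $b$ and needs no independence between $\widetilde\theta_k$ and the blocks.

If $\zeta>tv$, then at least $(b+1)/2$ of the $\zeta_i$ exceed $tv$. Markov's inequality and a union bound give $\mathbb P(\zeta>tv)\le2^bt^{-(b+1)}$. For $b\ge3\vee\log_2K$, therefore,
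$$\mathbb E(\zeta-4v)_+^2\le v^2\int_4^\infty2^{b+1}t^{-b}\,dt=\frac{8v^22^{-b}}{b-1}\le24\nu.$$
The first entry of the minimum in (13), together with Theorem 2, gives (8). The second gives (9).

Finally, let $m_0=K\nu^{1/(2\beta+1)}\le K$. If $m_0<1$, then $m_*=1$ and $\rho_\beta=K\nu$. Otherwise, $m_0/2\le m_*\le m_0$ and $\rho_\beta=\nu^{2\beta/(2\beta+1)}$. In both cases,
$$(m_*/K)^{2\beta}\mathbf 1\{m_*>1\}\le\rho_\beta,\qquad K\nu/m_*\le2\rho_\beta,\tag{14}$$
which proves the last assertion. ∎

### A.5. Upper Bounds in Theorems 4 and 6

*Theorem 4.* For $b=1$ and $m=m_*$, we have $v^2=K\nu/m_*$, and $\zeta$ is $v/\sqrt d$ times the norm of a standard Gaussian vector in $\mathbb R^d$. Gaussian concentration gives, for $t\ge0$,
$$\mathbb P(\zeta>4v+t)\le e^{-d(3v+t)^2/(2v^2)}\le e^{-d}e^{-t^2/(2v^2)}.$$
Hence $\mathbb E(\zeta-4v)_+^2\le2v^2e^{-d}\le2\nu\le2\rho_\beta$. By (13) and (14), each device has risk $O(\rho_\beta)$. This also proves the bound on the average error when $\psi=\rho_\beta$.

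Otherwise, $\psi=\varepsilon^2+d\nu\le K\nu$, with $\varepsilon$ as in (6). This forces $d\le K$ and $\varepsilon^2\ge\sqrt\nu\ge1/K$, so $\log(2+d/\varepsilon)\lesssim\log K$. Proposition 1 and (13) then give
$$\mathbb E\|\widehat\Theta-\Theta^*\|_K^2\lesssim\varepsilon^2+d\nu\log K+\nu\sqrt d/\varepsilon^2\lesssim\psi\log K.$$

*Theorem 6.* Apply Proposition 1 with the given $\omega$ and with $\varepsilon=\nu^{1/3}$. Since $\sigma^2\le n$ implies $K\le1/\nu$, we have $H_\omega(\varepsilon)\lesssim_{d,\omega}\nu^{-1/3}$. The risk is therefore $O_{d,\omega}(\nu^{2/3})$. If $\sigma^2/n$ is smaller than $\nu^{2/3}$, use the local sample means instead. ∎

## Appendix B. Lower Bounds

### B.1. Problem Setup

We work in the Gaussian model, where the joint laws of the data satisfy
$$\mathrm{KL}(P_\Theta\,\|\,P_{\Theta'})=\frac d{2\nu}\|\Theta-\Theta'\|_K^2.\tag{15}$$
Put $A=\rho_\beta/\nu=K\wedge\nu^{-1/(2\beta+1)}\ge1$. Every positive integer $M\le A$ satisfies
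$$M\nu\le M^{-2\beta}.\tag{16}$$

An *even split* divides the devices into $M\le K$ groups whose sizes differ by at most one. The sizes then lie between $K/(2M)$ and $2K/M$. In every construction below, devices in a group share a parameter. Each device ranks itself first, then the rest of its group, and then the other groups in an order to be specified.

### B.2. Lower Bound in Theorem 4

Put
$$q=\lfloor d/2\rfloor,\qquad\Lambda=\log(2K^2),\qquad D=d^{1/4}\nu^{-1/2}+d^{1/2}\gamma/\nu.$$
Then $q\ge32$, $d\le3q$, and
$$\psi/\nu=A\wedge(D+d)\le(A\wedge D)+(A\wedge d).$$
We give one construction for each summand.

**(i) A perturbed hypercube.** Let $M=2^L$ be the largest power of two not exceeding $1\vee(A\wedge(D/\sqrt\Lambda))$. Then $M\le A$ and $L\le\log_2K\le d-q$. Label the groups of an even split by $x\in\{0,1\}^L$. Put
$$\bar\beta=\beta\vee\tfrac12,\qquad h=2^{-\beta}/4,\qquad\tau^2=h^2M\nu/40,\qquad p_x=h\big(2^{-\bar\beta l}x_l\big)_{l=1}^L.$$
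For a sign matrix $s\in\{\pm1\}^{q\times M}$ with columns $s_x$, give group $x$ the parameter
$$\theta_x^s=\big(p_x,\ 0,\ \tau s_x/\sqrt q\big)\in\mathbb R^d.$$

Let group $x$ rank the groups $y$ by increasing value of
$$\|p_x-p_y\|^2=h^2\sum_{l:\,x_l\ne y_l}4^{-\bar\beta l}.$$
Each number $4^{-\bar\beta l}$ is at least twice the next. It therefore exceeds the sum of all later ones, up to index $L$, by at least $4^{-\bar\beta L}$. So for fixed $x$, the displayed values for distinct $y$ differ by at least $h^2M^{-2\bar\beta}$. This defines a structure $\pi$ that does not depend on $s$.

Let $t=1\wedge\sqrt{2\Lambda/q}$, and let $S$ consist of the sign matrices with $|\langle s_x,s_y\rangle|\le qt$ for all $x\ne y$. By Hoeffding's inequality, a uniformly random $s$ violates each such constraint with probability at most $2e^{-\Lambda}=K^{-2}$. Thus $S$ contains at least half of all sign matrices.

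We claim that $\Theta^s\in\mathcal P_\gamma(\beta,\pi)$ for $s\in S$. This is trivial for $M=1$, so assume that $M\ge2$.

*Condition (3).* For $y\ne x$,
$$\|\theta_x^s-\theta_y^s\|^2=\|p_x-p_y\|^2+2\tau^2-2\tau^2\langle s_x,s_y\rangle/q.$$
It is therefore enough to show that
$$4\tau^2t\le h^2M^{-2\bar\beta}+\gamma.\tag{17}$$
For $\beta\ge1/2$, this follows from (16). For $\beta<1/2$, we use $t\le\sqrt{6\Lambda/d}$. Since $M\le D/\sqrt\Lambda$, one of two cases holds:

- $M\le2d^{1/4}(\nu\Lambda)^{-1/2}$, and then $M\nu t\le10/M$;
- $M\le2d^{1/2}\gamma/(\nu\sqrt\Lambda)$, and then $M\nu t\le5\gamma$.

As $4\tau^2t=h^2M\nu t/10$, either case gives (17).

*Condition (2).* Suppose that the $j$th neighbor of a device in group $x$ belongs to group $y\ne x$. Let $l$ be the first coordinate in which $x$ and $y$ differ. The $2^{L-l}$ groups that agree with $x$ in the first $l$ coordinates are ranked before $y$, so $j/K\ge2^{-l-1}$. By (16), $\tau\le hM^{-\beta}\le h2^{-\beta l}$. Hence
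$$\|\theta_x^s-\theta_y^s\|\le\sqrt2\,h2^{-\bar\beta l}+2\tau\le4h2^{-\beta l}\le(j/K)^\beta.$$

This proves the claim. Also $\|\Theta^s-\Theta^{s'}\|_K^2\le4\tau^2\le M\nu/60$. Lemma 7 below yields
$$\mathcal R(\beta,\gamma)\ge\tau^2/16\gtrsim_\beta\nu(A\wedge D)/\sqrt\Lambda.$$

**(ii) A rotating simplex.** Take an even split into $M=\lfloor A\wedge q\rfloor\ge(A\wedge d)/6$ groups. Since $M\le q$, there is an absolute constant $c_1\ge1$ such that
$$S=\{s\in\{\pm1\}^{q\times M}:\|s\|_{\rm op}\le c_1\sqrt q\}$$
contains at least half of all sign matrices (Vershynin, 2018, Theorem 4.4.5). Define $\tau$ by $c_1^2\tau^2=4^{-\beta}M\nu/240$. For $s\in S$, put $Y=\tau s/\sqrt q$, and take as group parameters the columns of
$$\begin{pmatrix}(c_1^2\tau^2I_M-Y^\top Y)^{1/2}\\0\\Y\end{pmatrix}\in\mathbb R^{d\times M}.$$

These columns are orthogonal and have norm $c_1\tau$. All distances between groups equal $\sqrt2c_1\tau$, so (3) holds for any fixed ordering of the other groups. By (16), this common distance is at most $(2M)^{-\beta}$. A device outside one's own group has rank $j\ge K/(2M)$, so (2) holds as well.

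Finally, $\|\Theta^s-\Theta^{s'}\|_K^2\le4c_1^2\tau^2\le M\nu/60$. Lemma 7 gives $\mathcal R(\beta,\gamma)\gtrsim_\beta\nu(A\wedge d)$. Together with (i), this proves the lower bound. ∎

### B.3. Lower Bound for Weighted M-Estimators

*Proof of Theorem 5.* Let $M=2^L$ be the largest power of two not exceeding $A$. Label the groups of an even split by $x\in\{0,1\}^L$. Give group $x$ the parameter $h(2^{-\beta l}x_l)_{l\le L}$, padded with zeros, where $h=2^{-\beta}(1-4^{-\beta})^{1/2}$. Let $\pi$ be a true ranking of the distances.

To check (2), fix $x$. Let $N_l$ count the devices whose labels agree with $x$ in the first $l$ coordinates. Then $N_0=K$ and $N_l\ge K2^{-l-1}$, and these devices lie within $2^{-\beta(l+2)}$ of group $x$. Given $j$, take the largest $l\le L$ with $N_l\ge j$. If $l=L$, the $j$th smallest distance is zero. Otherwise $j>N_{l+1}\ge K2^{-l-2}$, and that distance is at most $(j/K)^\beta$.

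For a device $k$ in group $x$, let $\alpha_l$ be the total weight it gives to groups $y$ with $y_l\ne x_l$. The weighted M-estimator is the weighted average of the local sample means, so
$$\mathbb E\|\widehat\theta_k^{(W)}-\theta_k^*\|^2=h^2\sum_{l=1}^L4^{-\beta l}\alpha_l^2+K\nu\sum_jw_{kj}^2.$$
If group $x$ receives weight at least $1/2$, the second term is at least $M\nu/8$. Otherwise $\sum_l\alpha_l\ge1/2$. By the Cauchy–Schwarz inequality and (16), the first term is then at least
$$\frac{h^2}{4\sum_{l\le L}4^{\beta l}}\gtrsim_\beta M^{-2\beta}\ge M\nu.$$
Since $M\nu\ge\rho_\beta/2$, the theorem follows. ∎

### B.4. Lower Bound in Theorem 6

It suffices to treat $\beta=1$, because the parameter spaces grow as $\beta$ decreases. Take $x_i$ and $c_2$ from Lemma 8 below, and set
$$M=2\vee\lfloor(K/2)\wedge\nu^{-1/3}\rfloor\le K/2,\qquad\tau^2=\tfrac12c_2(1\wedge M^3\nu)\le\tfrac1{64}.$$
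For $s_1,\dots,s_{M-1}\in\{0,1\}$ and $s_0=0$, define
$$p_i^s=\frac{x_ie_1+\tau s_ie_2}M\quad(0\le i<M),\qquad a_l=-(4^le_1+e_l)\quad(l\in[d]),$$
where $e_1,\dots,e_d$ is the standard basis.

Put $h=\{4d(4^d+2)\}^{-1}$. Place $\lfloor K/(2d)\rfloor\ge K/(4d)$ devices at each point $ha_l$. Divide the remaining devices evenly among the points $hp_i^s$, with device 1 at $hp_0^s=0$. These latter groups have sizes between $K/(4M)$ and $2K/M$. The $a_l$ form a basis, so the width is at least
$$\omega_d:=h\min_{\|u\|=1}\max_l|\langle a_l,u\rangle|>0.$$

*The rankings do not depend on $s$.* We omit the common factor $h$. The points $p_i^s$ have norms and mutual distances below one. Their distances to $a_l$ lie in $[4^l,4^l+2]$, and these intervals are disjoint. Seen from $p_i^s$, the points $p_j^s$ are ordered by $|x_i-x_j|$, by Lemma 8 and because $\tau^2<c_2$. They are followed by $a_1,\dots,a_d$.

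Seen from $a_l$, the points $a_{l'}$ with $l'<l$ are closer than $4^l$, and those with $l'>l$ are farther than $4^l+2$. The points $p_i^s$ come in between, in order of their indices. Indeed, increasing $i$ by one adds at least $6/M$ to the squared distance through the first coordinate, while the contribution of the second coordinate changes by at most $3\tau/M$. Thus a single $\pi$ satisfies (3) with $\gamma=0$ for every $s$.

*Condition (2).* Suppose that the $j$th neighbor of a device at $hp_i^s$ lies at $hp_{i'}^s$, with $t=|i-i'|\ge1$. At least $t$ groups are ranked earlier, so $j\ge tK/(4M)$. The distance is at most $2ht/M\le8hj/K\le j/K$. In every other case with nonzero distance, $j\ge K/(4d)$, and the distance is at most $h(4^d+2)=1/(4d)$.

*The risk.* Flipping one bit $s_i$ moves a single group by $h\tau/M$. By (15), the resulting divergence is at most $dh^2\tau^2/(M^3\nu)\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then shows that every estimator of $s$ has worst-case expected Hamming error at least $(M-1)/4$.

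Given an estimator of $\Theta^s$, decode each bit by the nearer of the two candidates for its group. Each wrong bit contributes at least $(4M)^{-1}\{h\tau/(2M)\}^2$ to the loss. The minimax risk is therefore
$$\gtrsim_d\ \tau^2/M^2\asymp M^{-2}\wedge M\nu\gtrsim\nu^{2/3}\wedge K\nu.\qquad∎$$

### B.5. Technical Lemmas

**Lemma 7** *Let $d\ge64$ and $q=\lfloor d/2\rfloor$, and fix an even split into $M$ groups. Let $S$ contain at least half of $\{\pm1\}^{q\times M}$. For $s\in S$, let $\Theta^s$ be a configuration in which the last $q$ coordinates of group $x$ equal $\tau s_x/\sqrt q$. If $\|\Theta^s-\Theta^{s'}\|_K^2\le M\nu/60$ for all $s,s'\in S$, then*
$$\inf_{\widehat\Theta}\max_{s\in S}\mathbb E_{\Theta^s}\|\widehat\Theta-\Theta^s\|_K^2\ge\tau^2/16.$$

**Proof** By Hoeffding's inequality, a Hamming ball of radius $Mq/4$ contains at most a fraction $e^{-Mq/8}$ of all sign matrices. Greedy selection thus gives $J\ge e^{Mq/8}/2$ elements of $S$ at mutual Hamming distance at least $Mq/4$. The corresponding configurations satisfy
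$$\|\Theta^s-\Theta^{s'}\|_K^2\ge\frac1{2M}\cdot\frac{Mq}4\cdot\frac{4\tau^2}q=\frac{\tau^2}2.$$

Since $q\ge32$, we have $\log J\ge Mq/10\ge4\log2$. By (15) and $d\le3q$, all pairwise divergences are at most $Mq/40$. By Fano's inequality, every test among these $J$ hypotheses has average error probability at least
$$1-\frac{Mq/40+\log2}{\log J}\ge\frac12.$$
Apply this to the test that selects the configuration nearest to $\widehat\Theta$. Whenever it errs, the loss is at least $\tau^2/8$. ∎

Ellenberg and Jain (2019) used sets without arithmetic progressions to obtain rankings that are stable under perturbation. We need a version with bounded gaps. Its proof adapts the torus form of Behrend's construction (Green and Wolf, 2010).

**Lemma 8** *There are a constant $c_2\in(0,1/32]$ and numbers $x_i\in[i,i+1/4)$, $i\ge0$, with $x_0=0$, such that*
$$\big|(x_i-x_j)^2-(x_i-x_k)^2\big|\ge c_2\qquad\text{for all }i\text{ and all }j\ne k.$$

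**Proof** Let $\phi=(2^{1/3},2^{2/3})$. The numbers $1,\phi_1,\phi_2$ form a basis of a real cubic field. By a theorem of Perron, $\phi$ is therefore badly approximable (Cassels, 1957, Chapter V):
$$\operatorname{dist}(t\phi,\mathbb Z^2)^2\gtrsim1/|t|\qquad\text{for all integers }t\ne0.$$
Let $y_i\in[0,1)^2$ be the fractional part of $i\phi$. Define
$$V(y)=\|y\|^2+\langle(5,10),y\rangle\in[0,17),\qquad x_i=i+V(y_i)/68.$$

The quantity to be bounded equals $|x_j-x_k|\,|x_j+x_k-2x_i|$. Its first factor is at least $3|j-k|/4$. If $j+k\ne2i$, the second factor is at least $1/2$.

Otherwise, write $j=i+t$ and $k=i-t$ with $t\ne0$. The second factor is then $|E|/68$, where $E=V(y_j)+V(y_k)-2V(y_i)$. The vector $z=y_j+y_k-2y_i$ belongs to $\{-1,0,1\}^2$.

If $z\ne0$, the linear part of $V$ contributes $5(z_1+2z_2)$ to $E$, which is a nonzero multiple of $5$. The quadratic part contributes less than $4$ in absolute value, so $|E|\ge1$. If $z=0$, then
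$$E=2\|y_j-y_i\|^2\ge2\operatorname{dist}(t\phi,\mathbb Z^2)^2\gtrsim1/|t|,$$
while the first factor is at least $3|t|/2$. In all cases the product is bounded below by a positive absolute constant. ∎
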